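# The Minimax Violation of Logarithmic-Regret Constrained Contextual Bandits Collapses at Horizon Δ⁻⁴ log(1/Δ)

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-degenerate stochastic contextual bandits with general constraints and gap at least $\Delta$, the recent OPALP algorithm attains regret $O(\log T/\Delta)$ with violation $\tilde O(\sqrt T)$. We determine how far the violation can be lowered at this regret. We keep the same model: finitely many contexts with a known distribution, a known horizon, regression oracles whose squared widths sum to $O(\log T)$, and regret and violation defined as expected signed sums. For small $\Delta$ and $T\gtrsim\Delta^{-2}\log^6T$, the minimax violation is of order

$$\frac{\log T}{\Delta}+\sqrt T\,e^{-\Theta(\Delta^4T)}.$$

Thus $\sqrt T$ is unavoidable up to horizon $\Delta^{-4}$, long after the regret has become logarithmic. At horizon $\Theta(\Delta^{-4}\log(1/\Delta))$, the optimal violation falls from nearly $\Delta^{-2}$ to $\Delta^{-1}\log(1/\Delta)$. The exponential term is necessary already with two actions and one constraint. The matching algorithm does not know $\Delta$, handles up to $T$ constraints, and has bounds free of condition numbers.

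## 1 Introduction

In a constrained contextual bandit, a learner observes a context, chooses an action, and receives a reward and a vector of costs. It aims to collect as much reward as the best feasible policy while keeping each cumulative cost below zero. Budgets, fairness quotas and revenue guarantees all take this form.

Anonymous (2026) introduced a gap $\Delta^\star$ for this problem. That paper showed that OPALP, which solves an optimistic linear program in every round, has regret $O(\log T/\Delta^\star)$. Its violation bound is $\tilde O(\sqrt T)$ whatever the gap, and the authors argue that their estimation framework should not be expected to give a problem-dependent refinement.

Unconstrained bandits suggest the opposite: both quantities might become logarithmic once $T\gg(\Delta^\star)^{-2}$. We show that the violation has a second and much longer time scale. A gap of $\Delta$ can leave a feasibility margin of only $\Delta^2$. Until that margin is statistically visible, any learner with small regret overspends. Afterwards, it can repay almost everything.

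## 2 Related Work and Contributions

**Hard constraints.** Flajolet & Jaillet (2017), Li et al. (2021) and Kumar & Kleinberg (2022) obtain logarithmic regret for knapsack bandits by finding an optimal basis and steering consumption within it. Their bounds depend on the numbers of arms and resources and on conditioning parameters. We borrow this two-stage plan. Our final step is a single round of re-solving, in the sense of Jasin & Kumar (2012).

**Soft constraints.** Guo et al. (2025) obtain $\tilde O(\sqrt T)$ regret and violation without Slater's condition. Aggarwal (2026) proves a worst-case $\Omega(\sqrt{T\log T})$ lower bound using a shallow constraint with an unknown offset. Our hard instances have the same shape. That argument uses a degenerate instance, however, so it does not apply under a gap condition.

**Problem-dependent guarantees.** The gap used here descends from Gangrade et al. (2024) and Ben Yahmed et al. (2026). Their lower bounds charge the positive part of every round, and do not cover signed sums. For signed expected metrics, Jiang & Ye (2024) obtain logarithmic bounds in tabular constrained MDPs, with constants depending on a condition number and the problem dimensions. We know of no earlier matching bounds on the violation in terms of both the gap and the horizon.

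**Contributions.** We answer the following question.

*What is the smallest violation compatible with regret $O(\log T/\Delta)$ on all instances of gap at least $\Delta$?*

Theorem 5.1 gives an algorithm, REPAY, that keeps OPALP's regret bound. Theorems 6.1 and 6.2 show that both terms of its violation bound are necessary.

| Reference | Regret | Violation |
|---|---|---|
| Guo et al. (2025) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| OPALP | $O(\log T/\Delta)$ | $\tilde O(\sqrt T)$ |
| REPAY | $O(\log T/\Delta)$ | $O(\log T/\Delta+\sqrt Te^{-c\Delta^4T})$ |
| Any learner | at most $c\log T/\Delta^2$ | $\Omega(\log T/\Delta+\sqrt Te^{-C\Delta^4T})$ |

*Table 1: Worst-case bounds in the regime of Corollary 6.1.*

The main lower bound rests on a quantitative form of the classical fact that nonnegative unbiased estimators may fail to exist (Hoeffding, 1984; Jacob & Thiery, 2015). The algorithm uses a known device, the estimation of a Neumann series by products of fresh estimates (see Agarwal et al., 2017).

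## 3 Setting

Throughout, $c,C>0$ denote universal constants that may change between occurrences, except that $c$ is a context in expressions such as $(c,a)$ and $p_c$. For a vector $x$, $|x|$ is its maximum norm, and $x_\pm$ are its positive and negative parts. Vector inequalities hold coordinatewise.

**Formulation.** The context set $\mathcal C$ and the action set $\mathcal A$ are finite, with at least two actions. The horizon $T\ge2$ is known, and there are $d\le T$ constraints. In round $t$, a context $c_t$ is drawn independently from a known distribution $(p_c)$. The learner picks $a_t$ and observes a reward in $[0,1]$ and a cost vector in $[-1,1]^d$.

**Assumption 3.1.** Given $(c_t,a_t)$, the observation is drawn independently of the past from a fixed law, with means $r(c_t,a_t)$ and $\psi(c_t,a_t)$.

**Offline oracle problem.** Let $\Pi$ be the set of randomized policies. Its affine hull $\operatorname{aff}\Pi$ has dimension $D=|\mathcal C|(|\mathcal A|-1)$. For $\pi\in\operatorname{aff}\Pi$, write $h(\pi)=\sum_{c,a}p_c\pi(c,a)h(c,a)$. The benchmark is the value $v^\star$ of

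$$\mathrm{LP}(r,\psi):\qquad\max\{r(\pi):\pi\in\Pi,\ \psi(\pi)\le0\}.$$

We index the inequality $\psi_i(\pi)\le0$ by $i$, and the inequality $\pi(c,a)\ge0$ by $(c,a)$.

**Assumption 3.2.** The program has a unique optimum $\pi^\star$, at which exactly $D$ inequalities are tight. They form the set $\mathcal I^\star$.

**Learning problem.** Let $\pi_t$ be the policy used in round $t$. The regret and the violation are

$$\mathcal R_T=\mathbb E\sum_{t\le T}\big(v^\star-r(\pi_t)\big),\qquad\mathcal V_T=\max_{i\le d}\ \mathbb E\sum_{t\le T}\psi_i(\pi_t).$$

**Online regression oracles.** The function classes enter only through the next assumption.

**Assumption 3.3.** Before round $t$, an oracle computes estimates $\hat r_t,\check\psi_t$ and widths $\varepsilon_t\ge0$ from the history. For every learner, with probability at least $1-T^{-2}$,

$$0\le\hat r_t-r\le\varepsilon_t\quad\text{and}\quad0\le\psi_i-\check\psi_{t,i}\le\varepsilon_t\qquad\text{for all }t,\ i,\ (c,a).$$

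Moreover, $\mathbb E\sum_t\varepsilon_t(c_t,a_t)^2\le\mathcal E$.

Anonymous (2026) assumes this with $\mathcal E$ logarithmic in $T$ and in the sizes of the classes.

## 4 Suboptimality Characterization

We first recall the gap of Anonymous (2026, Definitions 4.1–4.4 and Appendix E.2).

**Definition 4.1.** A *candidate set* $\mathcal I$ consists of $D$ inequalities whose linear parts are independent on $\operatorname{aff}\Pi$. For $s\ge0$, let $\Gamma(s,\mathcal I)$ be the set of $\pi\in\Pi$ satisfying

$$\psi(\pi)\le s\mathbf 1,\qquad\psi_i(\pi)\ge-s\ \ (i\in\mathcal I),\qquad\pi(c,a)=0\ \ ((c,a)\in\mathcal I).$$

Let $s(\mathcal I)$ be the least $s$ for which this set is nonempty. Let $\mathcal L(\mathcal I)$ be the Lipschitz constant of the piecewise linear function $v_{\mathcal I}(s)=\max_{\Gamma(s,\mathcal I)}r$ on $[s(\mathcal I),\infty)$. Then

$$\rho(\mathcal I)=\frac{v^\star-v_{\mathcal I}(s(\mathcal I))}{1+\mathcal L(\mathcal I)},\qquad\Delta^\star=\min_{\mathcal I\ne\mathcal I^\star}\max\{s(\mathcal I),\rho(\mathcal I)\}\in(0,1].$$

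Our upper bound uses the gap only through the following lemma, proved in Appendix A.

**Lemma 4.1 (Localization).** *Let $0\le\xi<\Delta^\star$ and $\pi\in\operatorname{aff}\Pi$. Suppose that $r(\pi)\ge v^\star-\xi$, that $\psi_i(\pi)\le\xi$ for $i\in\mathcal I^\star$, and that $\pi(c,a)\ge0$ for $(c,a)\in\mathcal I^\star$. Then every inequality outside $\mathcal I^\star$ holds strictly at $\pi$. In particular, $\pi\in\Pi$.*

**Corollary 4.1.** *For every $0<\nu<(\Delta^\star)^2$, some policy has cost $-\nu$ on every binding constraint and negative cost on all the others.*

So Assumption 3.2 already implies Slater's condition. The next example shows that the square cannot be removed.

**Example 1.** Take one context, one constraint and two actions, with $\Delta\le1/7$. Let $X_t\in\{\pm1\}$ be independent with mean $2\nu$, where $3\Delta^2\le\nu\le3\Delta/2$.

- Action 0 has reward $0$ and cost $-X_t/2$.
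- Action 1 has reward $1$ and cost $3\Delta-X_t/2$.

The optimal policy plays action 1 with probability $v^\star=\nu/(3\Delta)$. The two other candidate sets correspond to the pure actions. Action 0 has $\rho=v^\star\ge\Delta$, and action 1 has $s=3\Delta-\nu\ge\Delta$. Hence $\Delta^\star\ge\Delta$, while the feasibility margin $\nu$ can be as small as $3\Delta^2$.

## 5 Algorithm and Theoretical Results

REPAY explores until it can certify a basis, and then freezes the oracle's cost estimate. The remaining error is an unknown shift $\theta^\star\in\mathbb R^d$ of the constraints. Costs are affine in the shift that is played. It therefore suffices to make the *average* shift played a nearly unbiased estimate of $\theta^\star$.

Set $L=\lceil128\log(2T^5)\rceil$ and $M=\lceil3\log T\rceil$. Let $\bar w$ be the integer power of two in $[L/\sqrt T,2L/\sqrt T)$.

**Models.** Let $\hat\pi_t$ be an optimal vertex of $\mathrm{LP}(\hat r_t,\check\psi_t)$, with value $\hat v_t$ and set of tight inequalities $\hat{\mathcal I}_t$. Define

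$$P_t(w)=\{\pi\in\Pi:\check\psi_t(\pi)\le8w\mathbf 1,\ \hat r_t(\pi)\ge\hat v_t-8w\}.$$

The estimates are *stable at scale $w$* if $\hat{\mathcal I}_t$ has $D$ elements and every other inequality of $\mathrm{LP}(\hat r_t,\check\psi_t)$ is strict throughout $P_t(w)$. A *model* is a frozen copy $(\check\psi,\hat{\mathcal I})$ of stable estimates, together with $\gamma=8w$.

**Shifts.** Given a model and $\theta\in\mathbb R^d$, let $\pi[\theta]$ be the unique point of $\operatorname{aff}\Pi$ with

$$\pi(c,a)=0\ \ ((c,a)\in\hat{\mathcal I}),\qquad\check\psi_i(\pi)+\theta_i=0\ \ (i\in\hat{\mathcal I}).$$

The shift $\theta$ is *admissible* if $\pi[\theta]\in\Pi$ and $\check\psi(\pi[\theta])+\theta\le0$. We use three operations.

- $\mathrm{Est}(\theta,n)$ plays $\pi[\theta]$ for $n$ rounds. It returns the average observed cost minus $\check\psi(\pi[\theta])$.
- $\mathrm{clip}(y;x,u)$ projects $y$ coordinatewise onto the cube with centre $x$ and radius $u$.
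- The *lift* of $\theta$ is $\theta^\uparrow=\theta-\sigma(\theta)\mathbf 1$. Here $\sigma(\theta)$ is the least $\sigma\ge0$ for which $\theta-\sigma\mathbf 1$ belongs to
$$\mathcal K=\{\theta':\pi[\theta']\in\Pi,\ \check\psi(\pi[\theta'])+\theta'\le75\bar w\mathbf 1\}.$$

> **REPAY**
>
> **Phase I.** For $w=1/8,1/16,\dots$, as long as $w>\bar w$:
>
> 1. *Certify (only if no model is stored).* While $\max_{\pi\in P_t(w)}\varepsilon_t(\pi)>w$, play a maximizer for one round. Then, if the estimates are stable at scale $w$, store the model and set $\theta\leftarrow0$.
> 2. *Track (only if a model is stored).* Set $\theta\leftarrow\mathrm{Est}(\theta,L/w^2)-\frac w4\mathbf 1$. Discard the model if $\theta$ is not admissible.
>
> **Branching.** If no model is stored, play $\hat\pi_t$ in every remaining round, as OPALP does. If a model is stored but $\gamma<L^3/\sqrt T$ or fewer than $T/2$ rounds remain, hold $\pi[\theta]$ to the end. Otherwise set $\theta_0=\theta$ and continue.
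>
> **Phase II.**
>
> 3. *Centre.* Let $n_m=2^mL/\bar w^2$, and let $\bar m$ be the largest $m$ with $n_m\le T/16$. For $m=0,\dots,\bar m$, set
> $$\theta_{m+1}=\mathrm{clip}\big(\mathrm{Est}(\theta_m^\uparrow,n_m);\,\theta_0,\,3\bar w\big).$$
> 4. *Debias.* Let $u_0=\theta_{\bar m+1}-\theta_{\bar m}^\uparrow$. For $j=1,\dots,M$, let $h=u_{j-1}/|u_{j-1}|$, with $0/0=0$, and set
> $$u_j=\mathrm{clip}\Big(\tfrac{|u_{j-1}|}{\gamma}\big[\mathrm{Est}(-\gamma h_-,\tfrac{L^2}{\gamma^2})-\mathrm{Est}(-\gamma h_+,\tfrac{L^2}{\gamma^2})\big];\,0,\,\tfrac{|u_{j-1}|}2\Big).$$
> Put $\hat\theta=\theta_{\bar m}^\uparrow+\sum_{j=0}^Mu_j$.
> 5. *Repay.* Let $n_f$ rounds remain, and let $\vartheta_t$ be the shift played in round $t$. Set $\theta_f=\hat\theta+n_f^{-1}\sum_t(\hat\theta-\vartheta_t)$, summing over the rounds since the current model was stored. Play $\pi[\theta_f^\uparrow]$ to the end.

The algorithm stops after round $T$. If an instruction cannot be executed, it plays arbitrarily from then on. This happens only outside the good event of Appendix B. Every optimization it performs is a linear program.

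**Theorem 5.1.** *Under Assumptions 3.1–3.3, REPAY, which knows neither $\Delta^\star$ nor $\mathcal E$, satisfies*

$$\mathcal R_T\le\min\Big\{\frac{162\,\mathcal E}{\Delta^\star},\ 9\sqrt{\mathcal ET}\Big\}+2,\qquad\mathcal V_T\le9\sqrt{\mathcal ET}+C\sqrt T\log T.$$

*If in addition $T\ge9L^6/(\Delta^\star)^2$, then*

$$\mathcal V_T\le C\,\frac{\mathcal E+\log T}{\Delta^\star}+C\sqrt T\exp\big(-c(\Delta^\star)^4T\big).$$

The proof is in Appendix B. The last term does not depend on $\mathcal E$ or on the numbers of contexts, actions and constraints.

## 6 Lower Bounds and the Minimax Violation

In Example 1, $\mathcal V_T=-3\Delta\mathcal R_T$. If both metrics are small, the amount spent on action 1 must be a nearly unbiased estimate of $\nu T$. That amount cannot be negative, which forces a bias.

Both theorems below hold even if the learner knows $T$, $\Delta$ and the family of instances. The proofs are in Appendix C.

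**Theorem 6.1.** *Let $\Delta\le1/7$ and $T\ge\Delta^{-2}$. There is a finite family of instances of Example 1, with a common oracle having $\mathcal E\le C(1+\Delta^4T)$, such that every learner satisfies, on some member,*

$$\max\{\mathcal V_T,\ 3\Delta\mathcal R_T\}\ge\frac{\sqrt T}{30}\exp\big(-53\max\{1,49\Delta^4T\}\big).$$

**Theorem 6.2.** *Let $\Delta\le1/24$, $K\ge1$ and $T\ge CK/\Delta^2$. There is a finite family of instances with one context, one constraint, $K+2$ actions and $\Delta^\star\ge\Delta$, with a common oracle having $\mathcal E\le CK\log T$, such that every learner satisfies, on some member,*

$$\max\{\mathcal V_T,\ \Delta\mathcal R_T\}\ge\frac{cK}{\Delta}\log\frac{\Delta^2T}{K}.$$

For $T\ge(K/\Delta^2)^2$, this is $\Omega(\mathcal E/\Delta)$.

Fix a large enough universal constant $C_0$. Consider all instances and oracles of Section 3 with $\Delta^\star\ge\Delta$ and $\mathcal E\le C_0\log T$. Let $\mathcal V^{\rm opt}$ be the infimum of the worst-case violation over learners whose worst-case regret is at most $\bar R$.

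**Corollary 6.1.** *Let $\Delta\le c$, $T\ge C\Delta^{-2}\log^6T$ and $C\Delta^{-1}\log T\le\bar R\le c\Delta^{-2}\log T$. Then*

$$c\Big(\frac{\log T}\Delta+\sqrt Te^{-C\Delta^4T}\Big)\le\mathcal V^{\rm opt}\le C\Big(\frac{\log T}\Delta+\sqrt Te^{-c\Delta^4T}\Big).$$

In this regime, OPALP's violation is therefore optimal up to logarithms for $T\le\Delta^{-4}$. Now take $T=\lceil\kappa\Delta^{-4}\log(1/\Delta)\rceil$ and let $\Delta\to0$. For every $\eta>0$, a small enough constant $\kappa$ gives $\mathcal V^{\rm opt}\ge\Delta^{-2+\eta}$. A large enough constant $\kappa$ gives $\mathcal V^{\rm opt}=\Theta(\Delta^{-1}\log(1/\Delta))$.

## Conclusion

The regret becomes logarithmic near horizon $\Delta^{-2}$, but the violation can follow only at horizon $\Theta(\Delta^{-4}\log(1/\Delta))$. We have not optimized the constants, and those in the two exponents differ. The upper bound concerns expected signed costs at a known horizon. It does not give a hard budget guarantee or a logarithmic bound on round-by-round violations.

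## A Suboptimality Characterization

**Proof of Lemma 4.1.** Suppose the conclusion fails. Move from $\pi^\star$ towards $\pi$, and stop at the first point $\pi'$ where some inequality $\iota\notin\mathcal I^\star$ becomes tight. Then $r(\pi')\ge v^\star-\xi$, and $\pi'$ lies in the polytope

$$\{\pi\in\Pi:\ \psi_i(\pi)\le\xi\ \ (i\in\mathcal I^\star),\ \ \psi_j(\pi)\le0\ \ (j\notin\mathcal I^\star)\}.$$

Maximize $r$ over the face of this polytope on which $\iota$ is tight. This gives a vertex $\pi''$ with $r(\pi'')\ge v^\star-\xi$.

The linear part of $\iota$ is nonzero on $\operatorname{aff}\Pi$, since $\iota$ is slack at $\pi^\star$ and tight at $\pi'$. So $\iota$ extends to a set $\mathcal I$ of $D$ independent inequalities of the polytope, all tight at $\pi''$. This is a candidate set different from $\mathcal I^\star$, and $\pi''\in\Gamma(\xi,\mathcal I)$. Therefore $s(\mathcal I)\le\xi$ and

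$$v^\star-\xi\le v_{\mathcal I}(\xi)\le v_{\mathcal I}(s(\mathcal I))+\mathcal L(\mathcal I)\,\xi.$$

Thus $\rho(\mathcal I)\le\xi$ as well, which contradicts $\xi<\Delta^\star$. This last step is the computation in Proposition C.4 of Anonymous (2026). ∎

**Proof of Corollary 4.1.** For $y\in\mathbb R$, let $\pi^y\in\operatorname{aff}\Pi$ have the zeros prescribed by $\mathcal I^\star$ and all binding costs equal to $y$. Then $r(\pi^y)=v^\star+\Lambda y$, where $\Lambda\ge0$ is the sum of the optimal multipliers.

For $0\le y<\Delta^\star$, Lemma 4.1 gives $\pi^y\in\Pi$. Rewards lie in $[0,1]$, so $\Lambda\le1/\Delta^\star$. Now apply the lemma to $\pi^{-\nu}$ with $\xi=\nu/\Delta^\star$. ∎

## B REPAY Theoretical Guarantees

In this appendix $\Delta=\Delta^\star$. For a stored model, define the affine maps

$$e(\theta)=(\psi-\check\psi)(\pi[\theta])=b+B\theta,\qquad z(\theta)=e(\theta)-\theta.$$

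Then $\check\psi(\pi[\theta])+\theta=\psi(\pi[\theta])-z(\theta)$. Hence $\psi_i(\pi[\theta])=z_i(\theta)$ for $i\in\hat{\mathcal I}$. Also, $\theta$ is admissible exactly when $\pi[\theta]\in\Pi$ and $\psi(\pi[\theta])\le z(\theta)$.

We have $\mathrm{Est}(\theta,n)=e(\theta)+\eta$, where $\eta$ is conditionally centred and $|\eta|\le2$. Hoeffding's inequality and $d\le T$ give

$$\mathbb P(|\eta|>x/8\mid\text{past})\le T^{-4}\qquad\text{if }n\ge L/x^2.\tag{1}$$

Let $\mathcal G$ be the event that the oracle's bounds hold whenever it is consulted, and that $|\eta|\le w/8$ in every completed call of Step 2. Then $\mathbb P(\mathcal G^c)\le2T^{-2}$. Phase II neither consults the oracle nor runs Step 2. So when Phase II starts, $\mathcal G$ is already decided, and conditioning on it does not bias later samples.

The three propositions below hold on $\mathcal G$. There $\pi^\star$ is feasible for the estimated program, so $\hat v_t\ge v^\star$.

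### B.1 Certified models

**Proposition B.1.** *A model stored at scale $w=\gamma/8$ has the following properties.*

*(a) Every $\theta\in[-\gamma,0]^d$ is admissible and has $e(\theta)\in[0,w]^d$. Moreover, $|Bx|\le|x|/8$ for all $x$.*

*(b) There is $\lambda\ge0$ with $\|\lambda\|_1\le1/\gamma$ such that $r(\pi[\theta])\ge v^\star+\lambda\cdot z(\theta)$ for all $\theta$.*

*(c) If some admissible $\theta$ has $z(\theta)\in[0,\Delta)^d$, then $\hat{\mathcal I}=\mathcal I^\star$. If $\hat{\mathcal I}=\mathcal I^\star$, then every $\theta$ with $z(\theta)\in[0,\Delta)^d$ is admissible, and $\|\lambda\|_1\le1/\Delta$.*

**Proof.** We drop the index of the storing round and write $P=P_t(w)$. By Step 1, $\varepsilon(\pi)\le w$ on $P$.

(a) Let $\theta\in[-\gamma,0]^d$. The multipliers of the estimated program are nonnegative, so $\hat r\ge\hat v$ on the segment from $\hat\pi=\pi[0]$ to $\pi[\theta]$. Suppose an inequality outside $\hat{\mathcal I}$ became tight on this segment. The first such point would lie in $P$, contradicting stability.

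So $\theta$ is admissible and $\pi[\theta]\in P$, which gives $e(\theta)\in[0,w]^d$. Over the cube, $e_i$ ranges over an interval of length $\gamma\sum_j|B_{ij}|$. Hence $\sum_j|B_{ij}|\le1/8$.

(b) Consider the relaxed true program $\max\{r(\pi):\pi\in\Pi,\ \psi(\pi)\le w\mathbf 1\}$. The policy $\hat\pi$ is feasible for it. An optimum $\pi^\circ$ therefore satisfies

$$\check\psi(\pi^\circ)\le w\mathbf 1,\qquad\hat r(\pi^\circ)\ge r(\pi^\circ)\ge r(\hat\pi)\ge\hat v-w.$$

So $\pi^\circ\in P$. By stability, $\pi^\circ(c,a)>0$ for $(c,a)\notin\hat{\mathcal I}$, and $\psi_j(\pi^\circ)\le\check\psi_j(\pi^\circ)+w<w$ for $j\notin\hat{\mathcal I}$. Complementary slackness then gives multipliers $\lambda,\mu\ge0$ supported on $\hat{\mathcal I}$, and a constant $v^\circ$, such that

$$r(\pi)-\lambda\cdot\psi(\pi)+\sum_{c,a}\mu_{c,a}\pi(c,a)=v^\circ\qquad\text{on }\operatorname{aff}\Pi.$$

Evaluating at $\pi^\star$ gives $v^\circ\ge v^\star$. Evaluating at $\pi[\theta]$ gives $r(\pi[\theta])=v^\circ+\lambda\cdot z(\theta)$. Finally, $\pi[-\gamma\mathbf 1]$ is a policy and $z(-\gamma\mathbf 1)\ge\gamma\mathbf 1$, so $\gamma\|\lambda\|_1\le1$.

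(c) Let $\theta$ be admissible with $z(\theta)\in[0,\Delta)^d$. By (b), Lemma 4.1 applies to $\pi[\theta]$ with $\xi=|z(\theta)|$. No inequality of the true program indexed by $\hat{\mathcal I}$ holds strictly there. Hence $\hat{\mathcal I}\subseteq\mathcal I^\star$, and both sets have $D$ elements.

Conversely, let $\hat{\mathcal I}=\mathcal I^\star$ and $z(\theta)\in[0,\Delta)^d$. The lemma gives $\pi[\theta]\in\Pi$ and $\psi_j(\pi[\theta])<0\le z_j(\theta)$ for $j\notin\mathcal I^\star$. So $\theta$ is admissible. By (a), $z$ is a bijection. Taking $z(\theta)=\xi\mathbf 1$ in (b) and letting $\xi\uparrow\Delta$ gives $\Delta\|\lambda\|_1\le1$. ∎

Let $\theta^\star$ be the zero of $z$, and put $q=\mathbf 1-B\mathbf 1\in[7/8,9/8]^d$. Part (a) yields

$$\tfrac78|\theta-\theta'|\le|z(\theta)-z(\theta')|\le\tfrac98|\theta-\theta'|,\qquad z(\theta-\sigma\mathbf 1)=z(\theta)+\sigma q.\tag{2}$$

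### B.2 Phase I

**Proposition B.2.**

*(a) The shift played in Step 2 at scale $w$ is admissible and has $z(\theta)\in[0,w]^d$. If Phase I ends with a stored model, its shift is admissible and has $z(\theta)\in[0,\bar w]^d$.*

*(b) Models are discarded only at scales $w\ge\Delta$. A completed iteration with $9w<\Delta$ ends with a stored model having $\hat{\mathcal I}=\mathcal I^\star$. Step 1 runs only at scales $w\ge\Delta/18$.*

**Proof.** (a) The claim holds for $\theta=0$ by Proposition B.1(a). An update produces $\theta'$ with $\theta'-\theta=z(\theta)+\eta-\frac w4\mathbf 1$, whose norm is at most $w$. Therefore

$$z(\theta')=B(\theta'-\theta)-\eta+\tfrac w4\mathbf 1\in[0,w/2]^d.$$

The algorithm checks admissibility itself.

(b) If $w<\Delta$, part (a) and Proposition B.1(c) show that a stored model has $\hat{\mathcal I}=\mathcal I^\star$ and survives Step 2.

Suppose that the loop of Step 1 ends at a scale with $9w<\Delta$. Every $\pi\in P_t(w)$ then has $\psi(\pi)\le9w\mathbf 1$ and $r(\pi)\ge v^\star-9w$. By Lemma 4.1 and $\check\psi_t\le\psi$, all estimated inequalities outside $\mathcal I^\star$ are strict on $P_t(w)$. A vertex has at least $D$ tight inequalities, so $\hat{\mathcal I}_t=\mathcal I^\star$ and the estimates are stable.

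Consequently, Step 1 can run at scale $w$ only if $w=1/8$ or $18w\ge\Delta$. Since $\Delta\le1$, both cases give $w\ge\Delta/18$. ∎

Summing over the scales $w\ge2\bar w$ gives

$$\sum_w\frac L{w^2}\le\frac T{3L},\qquad\sum_w w\cdot\frac L{w^2}\le\frac L{\bar w}\le\sqrt T.\tag{3}$$

### B.3 Phase II

Condition on the history at the start of Phase II, and write $\mathbb E'$ for the conditional expectation. In this phase $\gamma\ge L^3/\sqrt T$, so $T\ge L^6$ and $\bar w\le10^{-5}\gamma$.

Step 3 takes at most $T/8$ rounds. Since $M\le L/4$, the number of rounds in Step 4 is

$$2ML^2/\gamma^2\le\sqrt T/(2\gamma)\le T/8.\tag{4}$$

Hence $n_f\ge T/4$. Let $\mathcal T$ be the set of rounds from the storing of the current model up to $T$, and let $N$ be its size. Both $N$ and $n_f$ are fixed by the conditioning. By Step 5, for every $x\in\mathbb R^d$,

$$n_f(\theta_f-x)=N(\hat\theta-x)-\sum_{t\in\mathcal T\text{ before Step 5}}(\vartheta_t-x).\tag{5}$$

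**Proposition B.3.**

*(a) Every shift $\theta$ that is lifted satisfies $|z(\theta)|\le75\bar w$. Its lift exists, and $\sigma(\theta)\le130\bar w$.*

*(b) $|\mathbb E'z(\hat\theta)|\le T^{-2}$.*

*(c) If $T\ge9L^6/\Delta^2$, then $\mathbb E'\sigma(\theta_f)\le CT^{-1/2}e^{-c\Delta^4T}$.*

**Proof of (a).** Both $z(0)$ and $z(\theta_0)$ lie in $[0,\gamma/8]^d$. So (2) gives $|\theta_0|,|\theta^\star|\le\gamma/7$.

Suppose $|\theta-\theta_0|\le u$ with $0<u\le\gamma/4$, and put $\alpha=4u/\gamma$. Then

$$\theta-2u\mathbf 1=(1-\alpha)\theta_0+\alpha\Big(\theta_0+\frac{\theta-\theta_0}\alpha-\frac\gamma2\mathbf 1\Big).$$

The point in the large parentheses lies in $[-\gamma,0]^d$. Admissible shifts form a convex subset of $\mathcal K$, so $\sigma(\theta)\le2u$.

It follows that $|\theta_m^\uparrow-\theta_0|\le9\bar w$, that $|u_j|\le12\bar w\,2^{-j}$, and that $|\hat\theta-\theta_0|\le15\bar w$.

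Now use (5) with $x=\theta_0$. By (2) and (3), the rounds of Step 2 contribute at most $\frac87\sqrt T$ to the sum. Step 3 contributes at most $9\bar wT/8$. By (4), Step 4 contributes at most $\sqrt T$. Since $\sqrt T\le\bar wT/L$, we get $|\theta_f-\theta_0|\le65\bar w$.

Thus every lifted shift is within $65\bar w$ of $\theta_0$. The bound $\sigma\le2u$ and (2) give the claims.

**Proof of (b).** We have $|e(\theta_m^\uparrow)-\theta_0|\le\bar w+9\bar w/8$. By (1), each clipping in Step 3 is therefore active with probability at most $T^{-4}$, and it moves its argument by at most $2$. So the mean of $u_0$, given the history before the last call of Step 3, is within $2T^{-4}$ of $z(\theta_{\bar m}^\uparrow)$.

Before clipping, $u_j$ equals $Bu_{j-1}+|u_{j-1}|(\eta-\eta')/\gamma$, where $\eta,\eta'$ are the errors of the two calls. By (1), this clipping is active with probability at most $2T^{-4}$. It moves its argument by at most $4|u_{j-1}|/\gamma\le1$. So the conditional mean of $u_j$ is within $2T^{-4}$ of $Bu_{j-1}$.

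Since $z$ is affine,

$$z(\hat\theta)=\big(z(\theta_{\bar m}^\uparrow)-u_0\big)+\sum_{j=1}^M(Bu_{j-1}-u_j)+Bu_M.$$

Its expectation has norm at most $2(M+1)T^{-4}+2\bar w\,2^{-M}\le T^{-2}$.

**Proof of (c).** Here $\bar w\le10^{-5}\Delta$, so $\hat{\mathcal I}=\mathcal I^\star$ by Proposition B.2(b).

*Lifting depends on one direction.* Put $\bar\lambda=\lambda/\|\lambda\|_1$, or $\bar\lambda=0$ if $\lambda=0$. We claim that whenever $|z(\theta)|\le75\bar w$,

$$\sigma(\theta)\le\tfrac87\big(-\bar\lambda\cdot z(\theta)-\Delta^2/2\big)_+.\tag{6}$$

Let $\sigma$ be the right side, and let $\theta'=\theta-\sigma\mathbf 1$. By (2), $\bar\lambda\cdot z(\theta')\ge-\Delta^2/2$, and every coordinate of $z(\theta')$ lies in $[-75\bar w,\Delta/2]$. Proposition B.1(b) and (c) give $r(\pi[\theta'])\ge v^\star-\Delta/2$.

Lemma 4.1 now shows that $\pi[\theta']\in\Pi$, and that $\psi_j(\pi[\theta'])<0\le z_j(\theta')+75\bar w$ for $j\notin\mathcal I^\star$. Thus $\theta'\in\mathcal K$, which proves (6).

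*A sub-Gaussian norm.* For a random vector or scalar $Y$, define the norm

$$\|Y\|=\max_i\ \sup_{p\ge1}\ p^{-1/2}(\mathbb E'|Y_i|^p)^{1/p}.$$

The triangle inequality gives $\|BY\|\le\|Y\|/8$ and $\|\bar\lambda\cdot Y\|\le\|Y\|$. We use two standard facts (Vershynin, 2018, Propositions 2.5.2 and 2.6.1):

- The error of $\mathrm{Est}(\cdot,n)$ has norm at most $C/\sqrt n$, also conditionally on the history before the call.
- A scalar $Y$ with $\|Y\|\le y$ has tails $\mathbb P'(|Y|>x)\le2e^{-cx^2/y^2}$. Integrating, $\mathbb E'(|Y|-x)_+\le Cy\,e^{-cx^2/y^2}$ for $x\ge0$.

*Step 3.* By (6) and $z(\theta)=(B-\mathrm{Id})(\theta-\theta^\star)$, we have $\|\sigma(\theta_m)\|\le\frac97\|\theta_m-\theta^\star\|$. Hence $\|\theta_m^\uparrow-\theta^\star\|\le\frac{16}7\|\theta_m-\theta^\star\|$.

The clipping cube contains $e(\theta_m^\uparrow)=\theta^\star+B(\theta_m^\uparrow-\theta^\star)$. So clipping does not increase any coordinate of the sampling error in absolute value, and

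$$\|\theta_{m+1}-\theta^\star\|\le\tfrac27\|\theta_m-\theta^\star\|+C/\sqrt{n_m}.$$

Put $A_m=n_m\|\theta_m-\theta^\star\|$. Then $A_{m+1}\le\frac47A_m+C\sqrt{n_m}$, and $A_0\le\frac87L/\bar w\le\frac87\sqrt T$. Summing gives $\sum_{m\le\bar m+1}A_m\le C\sqrt T$.

*Step 4.* Since $n_{\bar m}>T/32$, both $\theta_{\bar m}^\uparrow-\theta^\star$ and $u_0$ have norm at most $C/\sqrt T$. The clipping cube for $u_j$ contains $Bu_{j-1}$, so

$$\|u_j\|\le\frac{\|u_{j-1}\|}8+\frac{C\bar w\,2^{-j}}\gamma\cdot\frac\gamma L\le\frac{\|u_{j-1}\|}8+\frac{C\,2^{-j}}{\sqrt T}.$$

Summing gives $\|\hat\theta-\theta^\star\|\le C/\sqrt T$.

*Step 5.* Use (5) with $x=\theta^\star$. By (2)–(4), Steps 2 and 4 contribute at most $C\sqrt T$ to the norm of the sum. Step 3 contributes at most $\frac{16}7\sum_mA_m\le C\sqrt T$. So $\|\theta_f-\theta^\star\|\le C/\sqrt T$, and hence $\|\bar\lambda\cdot z(\theta_f)\|\le C/\sqrt T$. Inequality (6) and the tail bound finish the proof. ∎

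### B.4 Proof of Theorem 5.1

The event $\mathcal G^c$ contributes at most $1$ to either metric, so we work on $\mathcal G$. Put $\xi_t=\varepsilon_t(\pi_t)$. Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\sum_t\xi_t^2\le\mathcal E,\qquad\mathbb E\sum_t\xi_t\le\sqrt{\mathcal ET}.$$

In a round of Step 1 we have $\xi_t>w\ge\Delta/18$. Its regret and each of its mean costs are at most

$$8w+\xi_t\le9\xi_t\le162\,\xi_t^2/\Delta.\tag{7}$$

If Phase II runs, then (2) and (5) give

$$\sum_{t\in\mathcal T}z(\vartheta_t)=Nz(\hat\theta)+n_f\,\sigma(\theta_f)\,q.\tag{8}$$

**Regret.** In an OPALP round, the regret and the mean costs are at most $\xi_t$. If $\xi_t<\Delta$, Lemma 4.1 gives $\hat{\mathcal I}_t=\mathcal I^\star$. Then $\pi_t$ has the zeros of $\pi^\star$, and $\psi_i(\pi_t)\ge\check\psi_{t,i}(\pi_t)=0$ for $i\in\mathcal I^\star$. The optimal multipliers are nonnegative, so $r(\pi_t)\ge v^\star$. Thus the regret of an OPALP round is at most $\min\{\xi_t,\xi_t^2/\Delta\}$, as in Anonymous (2026).

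Tracking and holding rounds have nonpositive regret, by Propositions B.1(b) and B.2(a).

If Phase II runs, we treat all rounds of $\mathcal T$ together. By Proposition B.1(b), (8) and $q\ge0$, their total regret is at most $-N\lambda\cdot z(\hat\theta)$. Its conditional expectation is at most $1/(\gamma T)\le1$. Summing over all rounds proves the regret bound.

**Constraint violation at every horizon.** Step 1 and the OPALP rounds contribute at most $9\sum_t\xi_t$. Step 2 contributes at most $\sqrt T$, by (3). A round of Step 4 has mean costs at most $2\gamma$, so that step contributes at most $\sqrt T$, by (4). Every other round has mean costs at most $C\bar w$, by Propositions B.2(a) and B.3(a) and the definition of $\mathcal K$. Since $\bar wT\le2L\sqrt T$, the first violation bound follows.

**Constraint violation when $T\ge9L^6/\Delta^2$.** By Proposition B.2(b), the OPALP branch is not taken, and every model has $\gamma\ge4\Delta/9\ge L^3/\sqrt T$. Tracking under models that are later discarded costs at most $\sum_{w\ge\Delta}L/w\le2L/\Delta$. By (7), Step 1 costs at most $162\,\mathcal E/\Delta$ in expectation.

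Suppose Phase II does not run. Then Phase I used more than $T/2$ rounds. By (3), more than $T/3$ of them belong to Step 1, and each of these has $\xi_t>2\bar w$. Tracking and holding together cost at most

$$\sqrt T+\bar wT\le2\sum_{t\in\text{Step 1}}\xi_t\le\frac{36}\Delta\sum_t\xi_t^2.$$

Suppose Phase II runs, and let $\bar\theta=\mathbb E'[N^{-1}\sum_{t\in\mathcal T}\vartheta_t]$. The conditional expected cost over $\mathcal T$ is $N\psi(\pi[\bar\theta])$. For $i\in\mathcal I^\star$, (8) and Proposition B.3 give

$$N\psi_i(\pi[\bar\theta])=Nz_i(\bar\theta)\le1+C\sqrt Te^{-c\Delta^4T}.$$

They also show that every coordinate of $z(\bar\theta)$ lies in $[-T^{-2},\Delta/2]$. Hence $r(\pi[\bar\theta])\ge v^\star-T^{-2}/\Delta\ge v^\star-\Delta/2$. Lemma 4.1 then gives $\psi_j(\pi[\bar\theta])<0$ for $j\notin\mathcal I^\star$. Adding these contributions completes the proof. ∎

## C Lower Bounds

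### C.1 The bias of a nonnegative estimator

**Lemma C.1.** *Let $\beta\ge T^{-1/2}$ and $k=\lceil21\beta^2T\rceil$, and put $\beta_j=(1+j/k)\beta$ for $0\le j\le2k$. Under $\mathbb P_j$, let $X_1,\dots,X_T$ be independent signs with mean $\tanh\beta_j$, and let $S$ be their sum. Then every $g:\{\pm1\}^T\to[0,\infty)$ satisfies*

$$\max_j\big|\mathbb E_j[g-S]\big|\ge\frac{\sqrt T}{15}\,e^{-53\beta^2T}.$$

**Proof.** We build a signed combination of the $\mathbb P_j$ that is a nonnegative measure under which $S$ has a negative integral.

Let $\mathbb E$ denote expectation under uniform signs. With respect to that law, $\mathbb P_j$ has density $e^{\beta_jS}/\cosh^T\beta_j$. Put $F(x)=e^x(2-e^x)^2$ and

$$\varphi=F(\beta S/k)^k=\sum_{j=0}^{2k}\binom{2k}j2^{2k-j}(-1)^je^{\beta_jS}\ \ge0.$$

Then $\mathbb E[\varphi Y]=\sum_j\alpha_j\mathbb E_jY$ for every $Y$, with coefficients $\alpha_j$ that do not depend on $Y$. Since $\cosh x\le e^{x^2/2}$ and $k\le22\beta^2T$,

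$$\sum_j|\alpha_j|\le9^ke^{9\beta^2T/2}\le e^{53\beta^2T}.$$

As $g\varphi\ge0$, we have $\sum_j\alpha_j\mathbb E_j[g-S]\ge-\mathbb E[S\varphi]$. It remains to show that $\mathbb E[S\varphi]\le-\sqrt T/15$.

We use three bounds on $F$.

- On $[-\frac12,0]$, $F\ge1$. Indeed, $F-1=(y-1)(y^2-3y+1)$ with $y=e^x$, and both factors are nonpositive.
- On $[0,\frac12]$, $F(x)\le e^{-x}$, because $0\le2-e^x\le e^{-x}$.
- On $[0,\infty)$, $F(x)\le e^{3x}$, because $|2-e^x|\le e^x$.

Together with $Se^{-\beta S}\le1/(e\beta)$, these give

$$S\varphi\le-S_-+\frac{\mathbb 1\{S>0\}}{e\beta}+|S|\,e^{3\beta|S|}\,\mathbb 1\{\beta|S|>k/2\}.$$

Hölder's inequality and $\mathbb ES^4\le3T^2$ give $\mathbb ES_-=\frac12\mathbb E|S|\ge\sqrt{T/12}$. The second term has expectation at most $\sqrt T/(2e)$.

For the third term, use symmetry, $S\le e^{\beta S}/(e\beta)$ and $\mathbb 1\{\beta S>k/2\}\le e^{2\beta S-k}$. Its expectation is at most

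$$\frac2{e\beta}e^{-k}\,\mathbb Ee^{6\beta S}\le\frac{2\sqrt T}e\,e^{18\beta^2T-k}\le2e^{-4}\sqrt T.$$

Finally, $1/\sqrt{12}-1/(2e)-2e^{-4}>1/15$. ∎

### C.2 Proof of Theorem 6.1

Let $\beta=\max\{7\Delta^2,T^{-1/2}\}\le\Delta$. Take the instances of Example 1 with $\nu_j=\frac12\tanh\beta_j$, where $\beta_j$ is as in Lemma C.1. Since $\tanh\beta\ge6\beta/7$, we have $3\Delta^2\le\nu_j\le3\beta/2\le3\Delta/2$, as the example requires.

The oracle always reports the true rewards, the mean costs corresponding to $\nu=3\beta/2$, and the width $3\beta/2$. It is valid on every member and carries no information. It has $\mathcal E=9\beta^2T/4\le C(1+\Delta^4T)$.

The number $N_1$ of plays of action 1 is a function of $X_1,\dots,X_T$ and the learner's internal randomness. So $g=6\Delta\,\mathbb E[N_1\mid X_1,\dots,X_T]$ is a nonnegative function that does not depend on $j$. On instance $j$,

$$\mathcal V_T=3\Delta\,\mathbb E_jN_1-\nu_jT=\tfrac12\mathbb E_j[g-S],\qquad3\Delta\mathcal R_T=-\mathcal V_T.$$

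Lemma C.1 gives the result. ∎

### C.3 Proof of Theorem 6.2

**Instances.** Put $\alpha=6\Delta\le1/4$. Instance 0 has the following actions.

- Action 0 has reward $0$ and cost $-\alpha$.
- Action $*$ has reward $1$ and cost $2\alpha$.
- Actions $1,\dots,K$ have reward $1$ and costs in $\{\pm1\}$ with mean $3\alpha$.

Instance $i\ge1$ lowers the mean cost of action $i$ to $\alpha$. The optimum mixes actions $0$ and $*$ in instance 0, with $v^\star=1/3$. It mixes actions $0$ and $i$ in instance $i$, with $v^\star=1/2$.

A candidate set leaves one or two actions free. If action 0 is not free, then $s(\mathcal I)\ge\alpha$. If only action 0 is free, then $\rho(\mathcal I)\ge1/3$. A suboptimal pair consisting of action 0 and an action of mean cost $m\alpha$ has

$$\rho(\mathcal I)=\frac{((m+1)v^\star-1)\,\alpha}{1+(m+1)\alpha}\ge\frac\alpha6.$$

Hence $\Delta^\star\ge\Delta$ on every instance.

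**Oracle.** Rewards and deterministic costs are reported exactly. For action $i\ge1$, the oracle reports cost $\alpha$ with width $2\alpha$ until that action has been played $\lceil2\alpha^{-2}\log(KT^2)\rceil$ times. From then on it reports, with width $0$, whichever of $\alpha$ and $3\alpha$ is nearer to the mean of those samples. By Hoeffding's inequality, this oracle satisfies Assumption 3.3 with $\mathcal E\le CK\log T$.

**Change of measure.** Let $N_a$ count the plays of action $a$. Let $W$ be twice the largest value of $\max\{3\alpha\mathcal R_T,\mathcal V_T\}$ over the family. Direct computation gives

$$\alpha\sum_{i\ge1}\mathbb E_0N_i=3\alpha\mathcal R_T+\mathcal V_T\le W\qquad\text{on instance }0,$$

$$\alpha\,\mathbb E_iN_*\le2\alpha\mathcal R_T+\mathcal V_T\le W\qquad\text{on instance }i.$$

Suppose $W\le\alpha T/16$. On instance 0,

$$\mathbb E_0N_*=T/3-\mathcal R_T-\sum_{i\ge1}\mathbb E_0N_i\ge T/4.$$

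So the event $A=\{N_*\ge T/8\}$ has $\mathbb P_0(A)\ge1/8$. Markov's inequality gives $\mathbb P_i(A)\le8W/(\alpha T)$.

One play of action $i$ contributes at most $4\alpha^2/(1-\alpha^2)\le5\alpha^2$ to the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_i$. The chain rule and data processing, as in Garivier et al. (2019), give

$$5\alpha^2\,\mathbb E_0N_i\ge\mathbb P_0(A)\log\frac1{\mathbb P_i(A)}-\log2\ge\frac18\log\frac{\alpha T}{2^{11}W}.$$

Put $x=\alpha^2T/K$ and $y=\alpha W/K$. Summing over $i$, we conclude that either $y>x/16$ or $y\ge\frac1{40}\log\big(x/(2^{11}y)\big)$. For $x\ge2^{44}$, distinguishing the cases $y\ge\sqrt x$ and $y<\sqrt x$ gives $y\ge\frac1{160}\log x$. This is the claimed bound. ∎

### C.4 Proof of Corollary 6.1

The upper bound is Theorem 5.1, whose bounds decrease in $\Delta^\star$.

For the lower bound, let $W$ be a learner's worst-case value of $\max\{\mathcal V_T,\Delta\mathcal R_T\}$. If $\Delta^4T\le\log T$, the family of Theorem 6.1 has $\mathcal E\le C_0\log T$, so $W\ge c\sqrt Te^{-C\Delta^4T}$. Otherwise $\sqrt Te^{-C\Delta^4T}\le1$, and this term is dominated by $\log T/\Delta$.

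If $T\ge\Delta^{-3}$, Theorem 6.2 with $K=1$ gives $W\ge c\log T/\Delta$. If $T<\Delta^{-3}$, then $\Delta^4T\le1$, and Theorem 6.1 gives $W\ge c\sqrt T\ge c\log T/\Delta$.

In all cases, therefore, there is a universal $c_1>0$ with

$$W\ge c_1\Big(\frac{\log T}\Delta+\sqrt Te^{-C\Delta^4T}\Big).$$

If $\bar R\le\frac{c_1}2\Delta^{-2}\log T$, then $\Delta\mathcal R_T$ is at most half of the right side on every instance. So the worst-case violation equals $W$. ∎
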